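\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the spectral gap bound\\ for deterministic tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor completion estimates a multiway array from a fraction of its entries.
Harris, L\'opez, Read, and Zhu showed that an order $t$ tensor with CP-rank $r$ and entries in $[-1,1]$ has atomic norm at most $K_G\sqrt{r^{3t-5}}$, where $K_G$ is Grothendieck's constant.
They deduced an error bound for atomic norm minimization in terms of the spectral gap of the sampling pattern.
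Here we give a short, self-contained proof of both results.
The idea is to write the atomic norm as the trace of a matrix of rank at most $r$.
The proof needs no John ellipsoid, no Kronecker products, and no hypergraph mixing lemma, and for $t\geq 3$ it does not need Grothendieck's inequality.
It also lowers the factor $2^t(2t-3)r^{3t-5}$ in the error bound to $4(t-1)r^{2t-3}$.
\end{abstract}

\section{Introduction}

A large array of data can often be reconstructed from a few of its entries, provided that it has low rank.
In tensor completion, the array is an $n\times\cdots\times n$ tensor $T$ with $t\geq 2$ indices and CP-rank $r$, and the entries are read on a set $E\subseteq[n]^t$.
The deterministic form of the problem asks for one set $E$ that works for every such $T$.
For matrices, Heiman, Schechtman, and Shraibman \cite{HSS} showed that the edges of an expander graph form such a set.
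Harris and Zhu \cite{HZ} extended this to tensors by sampling along the walks of an expander.
In these results the error is controlled by a proxy for the rank, which must then be bounded in terms of $r$ and the largest entry $|T|_\infty$.
Ghadermarzy, Plan, and Y{\i}lmaz \cite{GPY} proved a bound of this kind for the atomic norm $\|\cdot\|_\pm$.

Our subject is the main result of Harris, L\'opez, Read, and Zhu \cite[Theorems 2.3 and 2.6]{HLRZ}.
Its first part is the rank bound
\begin{equation}\label{eq:old-rank}
|T|_\infty\leq\|T\|_\pm\leq K_G\sqrt{r^{3t-5}}\,|T|_\infty .
\end{equation}
Its second part concerns sampling along the walks of a $d$-regular graph with second eigenvalue $\lambda$.
The completion $\hat T$ of least atomic norm then satisfies
\begin{equation}\label{eq:old-error}
\frac1{n^t}\|\hat T-T\|_F^2
\leq 2^t(2t-3)\frac\lambda d\|T\|_\pm^2
\leq 2^t(2t-3)\frac\lambda d K_G^2r^{3t-5}|T|_\infty^2 .
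\end{equation}
The proof of \eqref{eq:old-rank} in \cite{HLRZ} is an induction on $t$.
It starts from Grothendieck's inequality and John's ellipsoid theorem, and applies John's theorem again at each step to refactor the tensor.
The proof of \eqref{eq:old-error} adds inequalities for subtensors and Kronecker products, together with a hypergraph mixing theorem \cite[Theorem 3.1]{HZ} that is transferred from vertex sets to sign tensors.
We know of no simpler proof in the later literature.
The rate $r^{3t-5}$ is quoted in \cite{LLLPD} as the best available for this norm, and the bound $\|T\|_\pm\leq r|T|_\infty$ in \cite[Proposition 4]{CKDAC} assumes that every term of a CP decomposition is bounded by $|T|_\infty$.

Our contribution is a proof of \eqref{eq:old-rank} and \eqref{eq:old-error} that never refactors the tensor.
By duality, $\|T\|_\pm$ is the trace of a matrix of rank at most $r$.
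For $t\geq3$, it is enough to bound the eigenvalues of this matrix by its column sums.
For $t=2$, we weight the rows of $T$ using the diagonal of the same matrix and apply H\"older's inequality.
Only here do we use Grothendieck's inequality, which defines the constant $K_G$ in the statement.
The error bound follows by expanding a square and telescoping a product of matrices.
Earlier versions of the individual ideas are credited where they appear.
App.~\ref{sec:notation} collects the notation, and the rest of the appendix contains the complete proofs.

\section{Theoretical results}

\subsection{Tensor atomic norm properties}

An {\bf atom} is a rank-1 sign tensor $S=s_1\circ\cdots\circ s_t$, where $s_k\in\{\pm1\}^{n_k}$.
The atoms span $\bigotimes_{k=1}^t\R^{n_k}$, and the {\bf atomic norm} is the norm whose unit ball is their convex hull:
\[
\|T\|_\pm=\min\Big\{\sum_a|\alpha_a|\;\Big|\;T=\sum_a\alpha_aS_a,\ \alpha_a\in\R,\ S_a\text{ atoms}\Big\}.
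\]
The {\bf slice} $T^{(j)}$ is the order $t-1$ tensor obtained by setting the first index of $T$ equal to $j$.
Passing to slices costs at most a factor of the rank (proof in App.~\ref{pf:slice}):

\begin{lemma}\label{lem:slice}
If $T$ has order $t\geq2$ and $\rank(T)\leq r$, then
$\|T\|_\pm\leq r\max_j\|T^{(j)}\|_\pm$.
\end{lemma}

This is an instance of the classical comparison between projective and injective tensor norms, which is usually derived from an Auerbach basis; see, for example, \cite{LPW}.
We prove it directly by trace duality, a standard device in the theory of those norms.
It replaces the induction step of \cite{HLRZ}, which costs $r^{3/2}$.

For matrices, \eqref{eq:old-rank} asks for a square root (proof in App.~\ref{pf:matrix}):

\begin{lemma}\label{lem:matrix}
If $T$ is a matrix of rank at most $r$, then $\|T\|_\pm\leq K_G\sqrt r\,|T|_\infty$.
\end{lemma}

This inequality is well known.
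The usual proofs first bound the max-norm of $T$, either by John's theorem \cite{LMSS} or by a formula for the max-norm as an optimally weighted trace norm, obtained from semidefinite duality \cite{LSS}.
We keep the idea of weighting the rows, but our weights are explicit, so neither theorem is needed.

Iterating Lemma~\ref{lem:slice} gives the rank bound (proof in App.~\ref{pf:rank}):

\begin{theorem}\label{thm:rank}
Every $T\in\bigotimes_{k=1}^t\R^{n_k}$ with $t\geq2$ and $\rank(T)=r$ satisfies
\begin{equation}\label{eq:rank}
|T|_\infty\leq\|T\|_\pm\leq\min\Big\{r^{t-1},\,K_G\sqrt{r^{2t-3}}\Big\}\,|T|_\infty .
\end{equation}
\end{theorem}

Since $2t-3\leq3t-5$, the second term of the minimum gives \eqref{eq:old-rank} for every $t\geq2$.
For $t\geq3$ the first term already suffices, because $2t-2\leq3t-5$ and $K_G\geq1$.
Thus Lemma~\ref{lem:slice} alone proves \eqref{eq:old-rank} for all tensors other than matrices.

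\subsection{Deterministic tensor completion}

Now let $T\in\bigotimes_{k=1}^t\R^n$ with $t\geq 2$.
We regard the nonempty set $E\subseteq[n]^t$ of observed positions as the edge set of a $t$-partite, $t$-uniform hypergraph $H$.
Let $\hat T$ be any solution of
\begin{equation}\label{eq:opt}
\text{minimize}\quad\|Z\|_\pm\quad\text{subject to}\quad Z_e=T_e\ \text{ for all }e\in E .
\end{equation}
For an arbitrary sampling pattern, the error is controlled by the second eigenvalue $\lambda_2(H)$ (proof in App.~\ref{pf:general}):

\begin{theorem}\label{thm:general}
For every $H$ and $T$ as above,
\[
\frac1{n^t}\|\hat T-T\|_F^2\leq\frac{4n^{t/2}\lambda_2(H)}{|E|}\|T\|_\pm^2 .
\]
\end{theorem}

This is \cite[Theorem 2.4]{HLRZ} with $4$ in place of $2^{t+2}$.
As in \cite{HSS,HZ,HLRZ}, the proof compares the average of the squared residual over $E$ with its average over all positions.

The sparse sampling patterns in \eqref{eq:old-error} are built as follows \cite{AFWZ,HZ}.

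\begin{definition}[Lifted hypergraph]
Let $G$ be a $d$-regular graph on $[n]$.
The hypergraph {\bf lifted} from $G$ has as its edges the $nd^{t-1}$ walks $(i_1,\dots,i_t)$ in $G$.
\end{definition}

For these patterns we obtain the main error bound (proof in App.~\ref{pf:lifted}):

\begin{theorem}\label{thm:lifted}
Suppose that $H$ is lifted from a $d$-regular graph whose second eigenvalue in absolute value is $\lambda$, and that $\rank(T)=r$.
Then
\begin{equation}\label{eq:error}
\frac1{n^t}\|\hat T-T\|_F^2
\leq4(t-1)\frac\lambda d\|T\|_\pm^2
\leq4(t-1)\frac\lambda dK_G^2r^{2t-3}|T|_\infty^2 .
\end{equation}
\end{theorem}

Since $4(t-1)\leq2^t(2t-3)$, this gives the first inequality of \eqref{eq:old-error}, and \eqref{eq:old-rank} gives the second.
The proof writes an average over walks as a product of matrices, as in \cite{AFWZ,HZ}, and applies the standard hybrid argument.
We place signs directly in this product, as in Ta-Shma's analysis of parities \cite{TaShma}, so that an atom never has to be split into indicators of sets.

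If $\lambda=O(\sqrt d)$ and $t$ and $|T|_\infty$ are bounded, then \eqref{eq:error} gives mean squared error $\varepsilon$ with
\[
|E|=O\left(\frac{nr^{2(t-1)(2t-3)}}{\varepsilon^{2(t-1)}}\right)
\]
observations.
The corresponding exponent of $r$ in \cite{HLRZ} is $2(t-1)(3t-5)$.

\section{Conclusion}

We proved the rank bound and both deterministic completion bounds of \cite{HLRZ} for every order $t\geq2$, with constants and exponents that are at least as good.
The rank of $T$ enters in only two elementary ways: a matrix of rank $r$ has at most $r$ nonzero eigenvalues, and a projection of rank $r$ has trace $r$.

We have aimed for a simple argument and do not claim that the exponent in \eqref{eq:rank} is optimal for $t\geq3$.
We have not revisited the application to Poisson regression in \cite[Section 3]{HLRZ}, which rests on a separate likelihood estimate.
The estimator \eqref{eq:opt} is unchanged, and so is the cost of computing it.

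\appendix

\section{Appendix}

\subsection{Notation and definitions}\label{sec:notation}

All tensors are real.
We write $\circ$ for the outer product, $\langle X,Y\rangle=\sum_eX_eY_e$ for the inner product, $\|X\|_F^2=\langle X,X\rangle$, and $|X|_\infty=\max_e|X_e|$.
For vectors, $\|\cdot\|$ is the Euclidean norm.
For matrices and tensors it is the {\bf spectral norm}, the maximum of $|\langle X,x_1\circ\cdots\circ x_t\rangle|$ over unit vectors $x_k$.
The {\bf CP-rank} $\rank(T)$ is the least number of tensors $u_1\circ\cdots\circ u_t$ with sum $T$.

If the adjacency matrix $A$ of a $d$-regular graph has eigenvalues $d=\mu_1\geq\cdots\geq\mu_n$, its {\bf second eigenvalue in absolute value} is $\lambda=\max_{i\geq2}|\mu_i|$.
For a hypergraph $H$ with edge set $E\subseteq[n]^t$, we put $\lambda_2(H)=\|T_H-\frac{|E|}{n^t}J\|$, where $T_H$ is the indicator tensor of $E$ and $J$ is the all-ones tensor.

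{\bf Grothendieck's constant} $K_G$ \cite{Gro} is the least number such that
\begin{equation}\label{eq:KG}
\sum_i\Big\|\sum_kB_{ik}v_k\Big\|\leq K_G\,\max_k\|v_k\|\,\max_{S\text{ atom}}\langle B,S\rangle
\end{equation}
for all real matrices $B$ and all vectors $v_k$ in a Euclidean space.
This is the usual definition, since the left side is the maximum of $\sum_{i,k}B_{ik}\langle u_i,v_k\rangle$ over unit vectors $u_i$.
The case of a $1\times1$ matrix shows that $K_G\geq1$.
The numerical bound $K_G\leq1.783$ quoted in \cite{HLRZ} is Krivine's \cite{Krivine} and plays no role in the proofs.

\subsection{Proof of Lemma \ref{lem:slice}}\label{pf:slice}

By the supporting hyperplane theorem, there is a tensor $B$ such that $\langle B,T\rangle=\|T\|_\pm$ and $\langle B,Z\rangle\leq\|Z\|_\pm$ for all $Z$.
Define the $n_1\times n_1$ matrix $M$ by
\begin{equation}\label{eq:M}
M_{ij}=\langle B^{(i)},T^{(j)}\rangle,\qquad\text{so that}\qquad\tr M=\langle B,T\rangle=\|T\|_\pm .
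\end{equation}
A CP decomposition of $T$ expresses all its slices as linear combinations of the same $r$ rank-1 tensors.
Hence $\rank(M)\leq r$, and $M$ has at most $r$ nonzero complex eigenvalues, counted with algebraic multiplicity.

Fix a column $j$, and choose a sign vector $s$ with $s_iM_{ij}=|M_{ij}|$ for all $i$.
Since $s\circ S$ is an atom whenever $S$ is,
\[
\sum_i|M_{ij}|=\langle B,s\circ T^{(j)}\rangle\leq\|s\circ T^{(j)}\|_\pm\leq\|T^{(j)}\|_\pm .
\]
The modulus of an eigenvalue is at most the largest absolute column sum, because the latter is the operator norm on $\ell_1$.
Summing the eigenvalues gives $\tr M\leq r\max_j\|T^{(j)}\|_\pm$.
\qed

\subsection{Proof of Lemma \ref{lem:matrix}}\label{pf:matrix}

We may assume $|T|_\infty=1$.
Take $B$ and $M$ as in \eqref{eq:M}, and put $p_i=|M_{ii}|$ and $\sigma=\sum_ip_i$.
Then $\sigma\geq\|T\|_\pm>0$.
Multiply row $i$ of $T$ by $\sqrt{p_i}$ for each $i$, and let $v_k$ be the columns of the resulting matrix.
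We have $\|v_k\|\leq\sqrt\sigma$, and $\langle B,S\rangle\leq1$ for every atom $S$.
By \eqref{eq:KG}, the vectors $w_i=\sum_kB_{ik}v_k$ therefore satisfy
\[
\sum_i\|w_i\|\leq K_G\sqrt\sigma .
\]
Let $P$ be the orthogonal projection onto the span of the $v_k$.
Then $\tr P\leq r$, and row $i$ of $P$ has norm $\sqrt{P_{ii}}$.
The $i$-th coordinate of $w_i=Pw_i$ equals $\sqrt{p_i}\,M_{ii}$, so the Cauchy--Schwarz inequality gives $p_i^{3/2}\leq\sqrt{P_{ii}}\,\|w_i\|$.
By H\"older's inequality,
\[
\sigma\leq\sum_iP_{ii}^{1/3}\|w_i\|^{2/3}
\leq(\tr P)^{1/3}\Big(\sum_i\|w_i\|\Big)^{2/3}
\leq\big(rK_G^2\sigma\big)^{1/3}.
\]
Hence $\|T\|_\pm\leq\sigma\leq K_G\sqrt r$.
\qed

\subsection{Proof of Theorem \ref{thm:rank}}\label{pf:rank}

Atoms have entries $\pm1$, so the triangle inequality gives $|T|_\infty\leq\|T\|_\pm$.

Taking a slice increases neither the CP-rank nor $|\cdot|_\infty$, so Lemma~\ref{lem:slice} can be iterated.
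After $t-1$ steps we reach vectors.
For a vector $u$ we have $\|u\|_\pm=|u|_\infty$, because a cube is the convex hull of its vertices.
Thus $\|T\|_\pm\leq r^{t-1}|T|_\infty$.
If we stop after $t-2$ steps and apply Lemma~\ref{lem:matrix} instead, we obtain $\|T\|_\pm\leq r^{t-2}K_G\sqrt r\,|T|_\infty$.
\qed

\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

Consider the linear functional
\[
L(Z)=\frac1{n^t}\sum_{e\in[n]^t}Z_e-\frac1{|E|}\sum_{e\in E}Z_e ,
\]
and let $\delta$ be the maximum of $|L(S)|$ over atoms $S$.
Since $T$ is feasible in \eqref{eq:opt}, we have $\|\hat T\|_\pm\leq\|T\|_\pm$.
We can therefore write $\hat T-T=\sum_a\alpha_aS_a$ with atoms $S_a$ and $\sum_a|\alpha_a|\leq2\|T\|_\pm$.
The entrywise product $S_a*S_b$ of two atoms is again an atom, and $\hat T-T$ vanishes on $E$.
Applying $L$ to the entrywise square of $\hat T-T$ gives
\begin{equation}\label{eq:delta}
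\frac1{n^t}\|\hat T-T\|_F^2=\sum_{a,b}\alpha_a\alpha_b\,L(S_a*S_b)\leq4\delta\,\|T\|_\pm^2 .
\end{equation}
Finally, $L(S)=-\frac1{|E|}\langle T_H-\frac{|E|}{n^t}J,S\rangle$, and an atom is an outer product of $t$ vectors of norm $\sqrt n$.
Hence $\delta\leq n^{t/2}\lambda_2(H)/|E|$.
\qed

\subsection{Proof of Theorem \ref{thm:lifted}}\label{pf:lifted}

By \eqref{eq:delta} and Theorem~\ref{thm:rank}, it suffices to show that $\delta\leq(t-1)\lambda/d$.
Let $\one\in\R^n$ be the all-ones vector, and put $W=A/d$ and $Q=\one\one^\top/n$.
Then $\|W\|=\|Q\|=1$ and $\|W-Q\|=\lambda/d$.
For an atom $S=s_1\circ\cdots\circ s_t$, the matrices $D_k=\operatorname{diag}(s_k)$ have norm $1$, and expanding the products shows that
\[
L(S)=\frac1n\one^\top\big(D_1QD_2\cdots QD_t-D_1WD_2\cdots WD_t\big)\one .
\]
Replace the $t-1$ factors $Q$ by $W$, one at a time.
Each replacement changes the product by at most $\lambda/d$ in spectral norm.
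Since $\|\one\|^2=n$, we conclude that $|L(S)|\leq(t-1)\lambda/d$.
\qed

\end{document}
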